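# Robust bilevel pricing with a single price: $\Sigma_2^p$-completeness and the limits of tractability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kis, Kovács and Mészáros proved that robust bilevel tariff optimization is $\Sigma_2^p$-complete when the number of time periods is part of the input. We show that one period suffices. It is $\Sigma_2^p$-complete to decide whether a single posted price guarantees a given revenue from buyers of known, binary-encoded sizes, if their valuations lie in $[0,1]$ and have size-weighted mean at least $3/4$. We then classify the problem for every fixed number of periods and every fixed number of constraints coupling the consumers' utilities, under both binary and unary encoding of the loads. Each case is polynomial, coNP-complete or $\Sigma_2^p$-complete. With two periods, a flat tariff and an unrestricted number of coupling constraints, the problem is strongly $\Sigma_2^p$-complete. With a fixed number of periods, one coupling constraint and non-negative margins, an $\varepsilon$-optimal tariff can be found in fully polynomial time.

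**KEYWORDS**
Bilevel programming; robust optimization; polynomial hierarchy; posted prices; demand response management

## 1. Introduction

In robust bilevel pricing, a leader announces prices, an adversary selects the followers' utilities, and the followers buy what is best for them. Kis, Kovács and Mészáros [1] give an algorithm for such problems and prove that their demand response application is $\Sigma_2^p$-complete. Their reduction spends three time periods on each item of a knapsack instance. Since practical tariffs often have only one or two price levels, it is natural to ask whether short tariffs admit an essentially better method. This paper determines when they do.

We study the *Demand Response Problem* (DRP) of [1]. A retailer buys electricity at wholesale prices $p\in\mathbb{Q}^T$ and selects a tariff $x$ from a polytope $X\subset\mathbb{R}^T$. Consumer $i\in[M]=\{1,\dots,M\}$ chooses a load vector from

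$$Y_i=\Big\{y_i\in\mathbb{R}^T:\ \underline y_{it}\le y_{it}\le\bar y_{it}\ \ (t\in[T]),\ \ \underline d_i\le\sum_t y_{it}\le\bar d_i\Big\}.$$

The load bounds are non-negative integers. Given utilities $u_i\in\mathbb{R}^T$, the set of maximizers of $(u_i-x)^\top y_i$ over $Y_i$ is denoted by $\Omega_i(x,u_i)$. The utilities belong to

$$U=\{u\in U_1\times\dots\times U_M:\ v^ju\le v_0^j,\ j\in[k]\},$$

where each $U_i$ is a polytope. We call the $k$ additional inequalities *coupling constraints*. All these sets are non-empty and given by rational inequalities. The guaranteed profit of tariff $x$ is

$$F(x)=\min\Big\{\sum_i(x-p)^\top y_i:\ u\in U,\ y_i\in\Omega_i(x,u_i)\ \ (i\in[M])\Big\},\tag{1}$$

and $z^\star=\sup_{x\in X}F(x)$.

**Definition 1.1.** The *decision version* of DRP asks, for a rational $z$, whether some $x\in X$ has $F(x)\ge z$. A tariff $x\in X$ is *$\varepsilon$-optimal* if $z^\star-F(x)\le\varepsilon(|z^\star|+1)$. We speak of *unary loads* if the load bounds are encoded in unary and all other data in binary.

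**Main results.** Our main theorem states that DRP is $\Sigma_2^p$-complete for $T=k=1$ with binary loads (Theorem 4.1). The hard instances have no wholesale cost and no effective restriction on the price, and the seller knows only the range and the mean of the valuations. The theorem is part of the classification in Table 1.

**Table 1.** Complexity of the decision version of DRP for fixed $T$ and $k$.

| | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|
| Binary loads, $T\ge1$ | P | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| Unary loads, $T=1$ | P | P | coNP-complete |
| Unary loads, $T\ge2$ | P | P | $\Sigma_2^p$-complete |

If $k$ is unrestricted, DRP is strongly $\Sigma_2^p$-complete already for $T=2$ and $x_1=x_2$ (Theorem 5.2). On the positive side, if $T$ is fixed, $k\le1$ and $x\ge p$ throughout $X$, then an $\varepsilon$-optimal tariff can be computed in time polynomial in the input size and $1/\varepsilon$ (Theorem 6.2).

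**Organization of the paper.** Section 2 discusses earlier work. Section 3 proves membership in $\Sigma_2^p$ and constructs the integers used in the reductions. Section 4 treats a single period, Section 5 treats unit loads, and Section 6 gives the algorithms that complete Table 1. Section 7 concludes.

## 2. Literature review

### 2.1. Hardness at the second level

Buchheim, Henke and Hommelsheim [2] show that interval uncertainty in the follower's objective can make a bilevel problem $\Sigma_2^p$-hard. Robust bilevel continuous knapsack and selection problems are analyzed in [3,4]. Deterministic pricing is $\Sigma_2^p$-complete when the follower solves a knapsack problem or an integer program [5,6]. Pessimistic linear problems with interacting followers have the same complexity [7]. The hardness results of [1,2,5,6,7] allow the number of leader variables to grow.

### 2.2. Problems with one leader variable

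Sugishita and Carvalho [8] prove NP-completeness of deterministic bilevel linear and pricing problems with one leader variable and a general linear program as the follower. Caprara et al. [9] prove $\Sigma_2^p$-completeness of the Dempe–Richter problem, where the leader chooses the capacity of the follower's 0–1 knapsack. They reduce from the problem of finding an integer in a prescribed interval that is not a subset sum, which is $\Sigma_2^p$-complete by Eggermont and Woeginger [10].

### 2.3. Robust monopoly pricing

Selling one good under moment information is a classical problem [11]. For a divisible population with known range and mean, the best posted price follows from elementary calculus. NP-hardness is known for max-min pricing of many goods with given marginal distributions [12].

### 2.4. Positioning of the paper

To our knowledge, second-level hardness was not known for DRP with any fixed $T$, or for max-min pricing of a single good. Our followers only compare a utility with a price. The parameter $k$ comes from the experiments of [1], whose independent and dependent follower instances have $k=0$ and $k=1$, respectively.

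Several ingredients are borrowed. The idea of letting the leader search for a gap among subset sums is from [9,10]. A seller with an unrestricted price can also exploit gaps outside a prescribed interval, so we must control almost the entire range of subset sums. We do this by a reduction from group coloring [13], which Haviv and Regev [14] used for a covering problem on lattices. Enforcing an equation by two knapsack constraints is a standard device (cf. [15]), as is removing large coefficients by halving chains (cf. [8]).

## 3. Preliminaries

**Observation 3.1.** *The minimum in (1) is attained with each $y_i$ a vertex of $Y_i$, and these vertices are integral.*

Indeed, $\Omega_i(x,u_i)$ is a face of $Y_i$. At a vertex, either all coordinates are at their bounds, or all but one are and so is their sum. We consider only vertex responses from now on.

Membership in $\Sigma_2^p$ is stated in [1]. We include the argument that the tariff can be chosen of polynomial size; see [16] for similar arguments.

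**Proposition 3.2.** *Deciding whether a given rational tariff satisfies $F(x)\ge z$ is in coNP. The decision version of DRP is in $\Sigma_2^p$.*

**Proof.** For a vertex $y$ of $\prod_iY_i$, let $X(y)$ be the set of $x\in X$ at which $y$ is an optimal response for some $u\in U$. Optimality means that each $u_i-x$ is a non-negative combination of the outer normals of the constraints tight at $y_i$. Thus $X(y)$ is a bounded projection of a polyhedron of polynomial encoding size. In particular, $F(x)<z$ is certified by a vertex $y$ and checked by linear programming.

By [17, Theorem 10.2], $X(y)$ is described by inequalities that each have polynomial size. Suppose $F(x^*)\ge z$. For each $y$ with $x^*\in X(y)$, impose $\sum_i(x-p)^\top y_i\ge z$. For every other $y$, impose the strict reverse of an inequality of $X(y)$ violated by $x^*$. These conditions define a set $C\subseteq X$ that contains $x^*$ and on which $F\ge z$.

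The closure of $C$ is a polytope whose vertices have polynomial size and whose relative interior lies in $C$. The barycenter of a maximal affinely independent set of these vertices is therefore a polynomial-size point of $C$. □

Let $G=(V,E)$ be a graph with each edge $e$ oriented from $e^-$ to $e^+$. It is *$\mathbb{Z}_3$-colorable* if for every $\varphi\in\mathbb{Z}_3^E$ there is $\chi\in\{0,1,2\}^V$ such that $\chi_{e^+}-\chi_{e^-}\not\equiv\varphi_e\pmod 3$ for all $e\in E$.

**Theorem 3.3** (Král' and Nejedlý [13]). *Deciding whether a graph is $\mathbb{Z}_3$-colorable is $\Pi_2^p$-complete.*

The next lemma turns this into a strong alternative: the subset sums either have no gap away from the ends of their range, or have gaps throughout it.

**Lemma 3.4.** *Given $G$, one can compute in polynomial time positive integers $w_1,\dots,w_n$ and $L$, with $W:=\sum_jw_j\ge100L^2$, such that:*

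*(a) if $G$ is $\mathbb{Z}_3$-colorable, then every integer in $[L,W-L]$ is a subset sum of $w_1,\dots,w_n$;*

*(b) otherwise, some residue class modulo $L$ contains no subset sum.*

**Proof.** We may assume that $G$ has no isolated vertex and that $E=\{0,\dots,m-1\}$ with $m\ge1$. Put $L=15^m$ and $J=\sum_e15^e=(L-1)/14$. The *basic numbers* are:

- for each vertex $v$, two copies of $\sum_{e:e^+=v}15^e+2\sum_{e:e^-=v}15^e$;
- for each edge $e$, one copy of $15^e$ and six copies of $3\cdot15^e$.

Their total is $25J$. Write $\ell_e(\chi)=\chi_{e^+}+2\chi_{e^-}$. This number lies in $[0,6]$ and is congruent to $\chi_{e^+}-\chi_{e^-}$ modulo 3. The subset sums of the basic numbers are exactly

$$\sum_e(\ell_e(\chi)+r_e)15^e,\qquad \chi\in\{0,1,2\}^V,\quad r_e\in\{0,\dots,19\},\quad r_e\not\equiv2\ (\mathrm{mod}\ 3).\tag{2}$$

We add the *padding numbers* $L,2L,4L,\dots,2^{h-1}L$, where $h$ is minimal with $2^h-1\ge100L$. Then $W=25J+(2^h-1)L\ge100L^2$.

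(a) Every integer in $[6J,6J+L-1]$ can be written as $\sum_et_e15^e$ with $t_e\in\{6,\dots,20\}$. Choose $\chi$ with $\ell_e(\chi)\not\equiv t_e+1\pmod3$ for all $e$. Then $r_e=t_e-\ell_e(\chi)$ lies in $[0,20]$ and is not congruent to 2 modulo 3. In particular $r_e\ne20$, so the integer has the form (2).

With the padding numbers we obtain every integer in $[6J,6J+2^hL-1]$. This interval contains $[L,W-L]$, because $6J<L$ and $25J<2L$.

(b) Let $\varphi$ admit no coloring. Choose $t_e\in\{11,12,13\}$ with $t_e+1\equiv\varphi_e\pmod3$. Suppose a subset sum is congruent to $\sum_et_e15^e$ modulo $L$. The padding numbers vanish modulo $L$, so some $\chi$ and $r$ as in (2) satisfy

$$\sum_e(\ell_e(\chi)+r_e-t_e)15^e\equiv0\pmod{15^m}.$$

Each coefficient lies in $[-13,14]$. The first non-zero coefficient would have to be divisible by 15, so all of them are zero. Hence $\ell_e(\chi)=t_e-r_e\not\equiv t_e+1\equiv\varphi_e\pmod3$ for every $e$, contradicting the choice of $\varphi$. □

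We refer to the two alternatives as cases (a) and (b). By Theorem 3.3, recognizing case (b) is $\Sigma_2^p$-hard. We write $w(S)=\sum_{j\in S}w_j$.

## 4. A single time period

### 4.1. Problem definition

Given positive integers $w_1,\dots,w_n$ with sum $W$, the *mean–range pricing problem* is DRP with $T=1$, $M=n$, $p=0$, $X=[0,1]$, $Y_i=[0,w_i]$ and

$$U=\Big\{u\in[0,1]^n:\ \sum_iw_iu_i\ge\tfrac34W\Big\}.$$

Thus $k=1$. Prices outside $[0,1]$ cannot earn positive revenue, so $X$ does not restrict the seller. Requiring the mean to equal $3/4$ gives the same function $F$, since lowering valuations cannot increase the worst-case demand.

Fix $x<1$. A set $S$ can be the set of non-buyers exactly when the vector with $u_i=x$ on $S$ and $u_i=1$ elsewhere belongs to $U$. This is equivalent to

$$w(S)\le s:=\frac{W}{4(1-x)}.$$

As $x$ ranges over $[0,1)$, the value $s$ ranges over $[W/4,\infty)$. If $\sigma(s)$ denotes the largest subset sum not exceeding $s$, then

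$$F(x)=x\,(W-\sigma(s)),\qquad F(1)=0.\tag{3}$$

Put $\Delta=s-W/2$. Substituting $x=1-W/(4s)$ gives

$$F(x)=\frac W4-\frac{\Delta^2}{s}+x\,(s-\sigma(s)),\qquad x=\frac12+\frac{\Delta}{2s}.\tag{4}$$

The first two terms are the revenue from a divisible population, which peaks at $x=1/2$. The last term is the seller's gain from a gap in the subset sums.

### 4.2. Sample instance

Let $W=8$, so that a divisible population yields revenue 2. For sizes $(1,1,2,4)$, every integer from 0 to 8 is a subset sum, and (3) gives $z^\star=5/2$. For sizes $(4,4)$, neither buyer can be deterred at a price below $1/2$, and $z^\star=4$.

### 4.3. Mean–range pricing is $\Sigma_2^p$-complete

**Theorem 4.1.** *With sizes encoded in binary, the decision version of the mean–range pricing problem is $\Sigma_2^p$-complete.*

**Proof.** Membership follows from Proposition 3.2. For hardness, take the sizes from Lemma 3.4 and set $z=W/4+0.7$.

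Consider case (a). If $W/4\le s\le W-L$, then $\sigma(s)=\lfloor s\rfloor$, because $W/4\ge L$. By (4),

$$F(x)\le\frac W4+\frac12+\frac{\Delta/2-\Delta^2}{s}\le\frac W4+\frac12+\frac1{16s}\le\frac W4+0.6.$$

If $s>W-L$, then $\sigma(s)\ge W-L$, and (3) gives $F(x)\le L\le W/4$. Hence $z^\star\le W/4+0.6<z$.

In case (b), some integer $g\in[W/2,W/2+L]$ is not a subset sum. Choose the price with $s=g+0.8$. Then $s-\sigma(s)\ge1.8$, $0\le\Delta\le2L$ and $x\ge1/2$. By (4),

$$F(x)\ge\frac W4-\frac{8L^2}{W}+0.9\ge\frac W4+0.82>z.\qquad\square$$

**Corollary 4.2.** *Unless the polynomial hierarchy collapses, no algorithm finds an $\varepsilon$-optimal tariff for DRP with $T=k=1$ in time polynomial in the binary input size and $\log(1/\varepsilon)$, even with an oracle for mixed-integer linear programming.*

**Proof.** Take $\varepsilon=1/(20W)$ in the above instance. Since $0\le z^\star\le W$, the returned price has error at most $0.1$, so it satisfies $F(x)\ge z$ exactly in case (b). One more NP query tests this. Rational mixed-integer linear programs can be solved in polynomial time with an NP oracle, so we would obtain $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$. □

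For $T=1$, the variant with an explicit list of scenarios is solved by sorting: its objective is affine between consecutive values among $p$ and the listed utilities. Thus the lower bound holds even when the discrete-uncertainty subproblem, the expensive step in the experiments of [1], is easy.

## 5. Consumers with unit loads

All load bounds in the constructions of this section are 0 or 1. A *flexible consumer of period $t$* has load in $[0,1]$ in period $t$ and zero load elsewhere. Utilities that we do not specify are fixed to zero.

In the two-period instances the tariff is *flat*, that is, $X$ enforces $x_1=x_2$, and we write $x$ for the common price. Period 1 is profitable and period 2 makes a loss. In a given response, a flexible consumer is *adverse* if it belongs to period 1 and has load 0, or belongs to period 2 and has load 1. The former is possible exactly when its utility is at most $x$, and the latter exactly when its utility is at least $x$. We denote the number of adverse consumers by $H$ and the total load by $\Lambda$.

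### 5.1. Two periods and two coupling constraints

**Theorem 5.1.** *The decision version of DRP is $\Sigma_2^p$-complete for $T=k=2$ and $z=0$, with a flat tariff, boxes $U_i$ and load bounds in $\{0,1\}$. It is $\Sigma_2^p$-hard even to distinguish $z^\star\ge1/2$ from $z^\star\le-1/4$ on these instances.*

**Proof.** Take the numbers of Lemma 3.4 and put $w_{n+1}=\dots=w_{2n}=0$. The subset sums are then the values $w(S)$ with $S\subseteq[2n]$ and $|S|=n$. Let

$$\eta=\frac1{4(n+1)W^2},\qquad p=\Big(0,\ 2+\frac1{2n}\Big).$$

The feasible prices are $x=1+\eta\theta$ with $\theta\in[L,2L]$. The consumers are:

- for each $j\in[2n]$, a flexible consumer of period 1 with utility $2-\lambda_j$, where $\lambda_j\in[0,1]$;
- a flexible consumer $A$ of period 1 with utility $1+\eta(W-\lambda_A)$, where $\lambda_A\in[0,W]$;
- a flexible consumer $B$ of period 2 with utility $1+\eta\lambda_B$, where $\lambda_B\in[0,W]$;
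- $n-1$ consumers with the fixed load vector $(0,1)$.

The coupling constraints, which $\lambda=0$ satisfies, are

$$\sum_{j=1}^{2n}(W+w_j)\lambda_j+\lambda_A\le(n+1)W+\tfrac12,\qquad\sum_{j=1}^{2n}(W-w_j)\lambda_j+\lambda_B\le nW+\tfrac12.\tag{5}$$

Consumers $j$, $A$ and $B$ can be adverse exactly when $\lambda_j\ge1-\eta\theta$, $\lambda_A\ge W-\theta$ and $\lambda_B\ge\theta$, respectively.

If $\beta\in\{0,1\}$ is the load of $B$, the loads in the two periods are $2n+1-H+\beta$ and $n-1+\beta$. The profit is therefore

$$n+2-H-\frac{n-1+\beta}{2n}+\eta\theta\Lambda,\qquad\text{where } 0\le\eta\theta\Lambda\le\eta W(3n+1)\le\tfrac14.\tag{6}$$

In case (a), every $\theta\in[L,2L]$ admits a set $S$ of size $n$ with $|w(S)-\theta|\le1/2$. Set $\lambda_j=1$ on $S$ and $\lambda_j=0$ elsewhere, together with $\lambda_A=W-\theta$ and $\lambda_B=\theta$. This satisfies (5) and allows a response with $H=n+2$ and $\beta=1$. By (6), $F(x)\le-1/4$.

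In case (b), choose an integer $\theta\in[L,2L]$ that is not a subset sum. We claim that $H\le n+1$ in every response. Adding the constraints (5) gives

$$\sum_{j=1}^{2n}\lambda_j\le n+\frac12+\frac1{2W}<(n+1)(1-\eta\theta),$$

so at most $n$ consumers in $[2n]$ are adverse. If $H\ge n+2$, the adverse consumers must be $A$, $B$ and a set $S\subseteq[2n]$ of size $n$. All coefficients in (5) are non-negative, so

$$(nW+w(S))(1-\eta\theta)-\theta\le nW+\tfrac12,\qquad(nW-w(S))(1-\eta\theta)+\theta\le nW+\tfrac12.$$

Since $\eta\theta(nW\pm w(S))\le1/4$, we obtain $|w(S)-\theta|\le3/4$. Both numbers are integers, so $w(S)=\theta$, a contradiction. This proves the claim, and (6) gives $F(x)\ge1/2$. □

### 5.2. Strong $\Sigma_2^p$-completeness

The previous reduction, like that of [1], uses exponentially large coefficients. They can be avoided if $k$ is allowed to grow.

**Theorem 5.2.** *With $k$ part of the input, the decision version of DRP is $\Sigma_2^p$-complete for $T=2$ and $z=0$, with a flat tariff and load bounds in $\{0,1\}$, even if all data are integers encoded in unary.*

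**Proof.** Take the numbers of Lemma 3.4. Let $P=4n+3$, $p=(0,2P)$ and $x=P+\tau$ with $\tau\in[0,1]$. The uncertainty is parametrized by $\xi\in[0,1]$ and $\lambda\in[0,1]^n$ subject to

$$\Big|\sum_jw_j\lambda_j-L(1+\xi)\Big|\le\tfrac12.\tag{7}$$

This is satisfied by $\xi=0$ and $\lambda_j=L/W$. Each period has a group of $n+1$ flexible consumers with utility $P+\xi$. For each $j\in[n]$, period 1 also has a pair of flexible consumers with utilities $P+\xi+\lambda_j$ and $P+\xi+1-\lambda_j$.

The profit equals $P(3n+1-H)+\tau\Lambda$, where $0\le\tau\Lambda\le4n+2<P$. It is negative exactly when $H\ge3n+2$.

If $\xi\ne\tau$, one of the two groups has no adverse member, so $H\le3n+1$. If $\xi=\tau$, both groups can be entirely adverse. Pair $j$ then has at most one adverse member, and can have one exactly when $\lambda_j\in\{0,1\}$. Hence $F(x)<0$ if and only if some subset sum lies within $1/2$ of $L(1+\tau)$. This holds for every $\tau$ in case (a) and fails for some $\tau$ in case (b).

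It remains to remove the large coefficients. With a new variable $\rho\in[-1,1]$, write (7) as $g=0$, where

$$g=2\sum_jw_j\lambda_j-2L\xi-2L+\rho.$$

Binary expansion gives $g=\sum_{q=0}^Q2^qg_q$, where $Q$ is polynomially bounded and each affine function $g_q$ has its coefficients and constant term in $\{0,\pm1\}$. Introduce variables $\gamma_0,\dots,\gamma_{Q+1}$ with

$$\gamma_0=0,\qquad2\gamma_{q+1}=\gamma_q+g_q\quad(0\le q\le Q).$$

By induction, $|\gamma_q|\le n+3$ and $2^{Q+1}\gamma_{Q+1}=g$. We may therefore replace $g=0$ by $\gamma_{Q+1}=0$.

Finally, regard $\rho$ and the $\gamma_q$ as utilities of additional consumers with zero load. The parameter $\xi$ is a utility minus $P$, and each $\lambda_j$ is a difference of two utilities. The resulting description of $U$ thus has integer data of absolute value $O(n)$. □

### 5.3. One period is only coNP-complete

**Theorem 5.3.** *For $T=1$ and unary loads, the decision version of DRP is in coNP. It is coNP-hard already for $k=2$ and load bounds in $\{0,1\}$.*

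**Proof.** Let $X=[a,b]$ and $\bar D=\sum_i\bar y_{i1}$. Let $D^-(x)$ and $D^+(x)$ be the smallest and largest total loads possible at price $x$. They are integers in $[0,\bar D]$. Both are non-increasing in $x$, because for fixed utilities a higher price cannot increase any consumer's load.

We have $F(x)=(x-p)D^+(x)$ for $x\le p$, and $F(x)=(x-p)D^-(x)$ for $x\ge p$. Hence $F$ is non-decreasing below $p$ and non-negative above $p$. For $z\le0$, it therefore suffices to test $x=b$.

Suppose $z>0$ and $F(x)\ge z$. Then $D=D^-(x)\ge1$, and $x'=\max\{a,p+z/D\}$ lies in $[a,x]$. Monotonicity gives $F(x')\ge(x'-p)D\ge z$. Thus only $\bar D$ candidate prices, one for each value of $D$, need to be tested. Each test is in coNP by Proposition 3.2, and so is a disjunction of polynomially many such tests.

For hardness, take an instance $w_1,\dots,w_n$ of Subset Sum [18] with total $W$ and target $R\in[0,W]$, and pad it with $n$ zeros. Let $X=\{1\}$ and $p=0$. Use $2n$ flexible consumers with utilities $2-\lambda_j$, where $\lambda\in[0,1]^{2n}$ satisfies

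$$\sum_j(W+w_j)\lambda_j\le nW+R,\qquad\sum_j(W-w_j)\lambda_j\le nW-R.$$

Consumer $j$ can abstain exactly when $\lambda_j=1$. Adding the constraints shows that at most $n$ consumers abstain. A set $S$ of size $n$ can abstain exactly when $w(S)=R$. Hence $F(1)\ge n+1$ if and only if $R$ is not a subset sum. □

## 6. The tractable cases

### 6.1. Decomposition of the tariff space

Throughout this section, $T$ is fixed and $k\le1$. Write the coupling constraint as $\sum_iv_i^\top u_i\le v_0$, with all data zero if $k=0$. The vertex set $\hat Y_i$ of $Y_i$ has size bounded in terms of $T$. For $y\in\hat Y_i$, define

$$\kappa_{iy}(x)=\min\{v_i^\top u_i:\ u_i\in U_i,\ y\in\Omega_i(x,u_i)\},$$

where $\min\emptyset=+\infty$. A response $(y_1,\dots,y_M)$ is *possible* at $x$, meaning that it is optimal for some $u\in U$, exactly when $\sum_i\kappa_{iy_i}(x)\le v_0$.

The pairs $(x,u_i)\in X\times U_i$ with $y\in\Omega_i(x,u_i)$ form a polytope in $\mathbb{R}^{2T}$, described by comparing $y$ with the other vertices. In fixed dimension, its image under $(x,u_i)\mapsto(x,v_i^\top u_i)$ is computable in polynomial time. This represents $\kappa_{iy}$ as a maximum of polynomially many affine functions on a polytope, with value $+\infty$ on the rest of $X$.

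Take the hyperplanes describing $X$ and these domains, and the hyperplanes on which two affine pieces of the same $\kappa_{iy}$ agree. Their arrangement partitions $X$ into polynomially many relatively open *cells* of all dimensions, which can be listed in polynomial time [19]. On each cell, every $\kappa_{iy}$ is affine or identically $+\infty$. These properties persist if polynomially many hyperplanes are added.

**Lemma 6.1.** *Let $C$ be a cell. Give each pair $(i,y)$ a label $a_{iy}$, an integer vector of fixed dimension encoded in unary, and let $\mathcal B$ be an explicitly listed set of such vectors. In polynomial time, one can find $x\in C$ at which no possible response has $\sum_ia_{iy_i}\in\mathcal B$, or decide that none exists.*

**Proof.** Build a layered graph from the source $(0,0)$. For every reached node $(i-1,a)$ and every $y\in\hat Y_i$ with $\kappa_{iy}$ finite on $C$, add an arc to $(i,a+a_{iy})$ of length $\kappa_{iy}(x)$. The graph has polynomial size.

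We need every path from the source to a node $(M,a)$ with $a\in\mathcal B$ to be longer than $v_0$. This holds exactly when there are node potentials $\pi$ with

$$\pi(0,0)=0,\qquad\pi(i,a+a_{iy})\le\pi(i-1,a)+\kappa_{iy}(x)\ \text{ for every arc},$$

and $\pi(M,a)>v_0$ for every node $(M,a)$ with $a\in\mathcal B$. Indeed, such potentials are lower bounds on path lengths, and shortest path distances can serve as potentials. Together with $x\in C$, this is a system of weak and strict linear inequalities in $(x,\pi)$, which linear programming solves in polynomial time. □

### 6.2. Exact and approximate solution

**Theorem 6.2.** *Let $T$ be fixed.*

*(i) For $k=0$, the decision version of DRP is in P.*

*(ii) For $k=1$ and unary loads, it is in P.*

*(iii) If $k\le1$ and $x\ge p$ componentwise for all $x\in X$, then an $\varepsilon$-optimal tariff can be computed in time polynomial in the binary input size and $1/\varepsilon$.*

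**Proof.** (i) On a cell $C$, the set $A_i$ of vertices $y$ with finite $\kappa_{iy}$ is constant, and $F(x)=\sum_i\min_{y\in A_i}(x-p)^\top y$. For each cell, we test the linear system

$$x\in C,\qquad\zeta_i\le(x-p)^\top y\quad(i\in[M],\ y\in A_i),\qquad\sum_i\zeta_i\ge z.$$

(ii) By Observation 3.1, the aggregate load $D=\sum_iy_i$ lies in an integer grid of polynomial size. Add the hyperplane $(x-p)^\top D=z$ for each non-zero grid point $D$. The set $\mathcal B$ of grid points with $(x-p)^\top D<z$ is then constant on each cell. Apply Lemma 6.1 to every cell with $a_{iy}=y$.

(iii) Assume $0<\varepsilon<1$ and let $N=\lceil2/\varepsilon\rceil$. For a target $z>0$, put $\mu=z/(MN)$ and

$$a_{iy}=\min\big\{MN,\ \lfloor(x-p)^\top y/\mu\rfloor\big\}\ge0.$$

These labels are constant on cells once we add the hyperplanes $(x-p)^\top y=j\mu$ for all non-zero vertices $y$ and $j\in[MN]$. Apply Lemma 6.1 to every cell with $\mathcal B=\{0,\dots,M(N-1)-1\}$.

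A response with profit at least $z$ has label sum at least $M(N-1)$, since either one label equals $MN$ or rounding loses less than $M$ in total. Thus the test succeeds whenever $z<z^\star$. Conversely, any tariff it returns has $F(x)\ge\mu M(N-1)=(1-1/N)z$.

Run the test for $z=N^{-1}(1+1/N)^j$, $j=0,1,\dots$, up to an upper bound on $z^\star$ of polynomial encoding size. Return the tariff of the largest successful target, or any $x\in X$ if no test succeeds. If $z^\star\le1/N$, every tariff is $\varepsilon$-optimal because $F\ge0$. Otherwise some target in $[z^\star/(1+1/N),z^\star)$ succeeds, and

$$F(x)\ge\frac{1-1/N}{1+1/N}\,z^\star\ge(1-\varepsilon)z^\star.\qquad\square$$

The margin assumption in (iii) cannot be dropped for $T=2$ unless the polynomial hierarchy collapses. To see this, add to the instance of Theorem 4.1 a period with tariff 0, wholesale price $W/4+0.7$ and one fixed unit of load. Then $z^\star\le-0.1$ in case (a) and $z^\star\ge0.12$ in case (b). A $0.1$-optimal tariff therefore has $F(x)\ge0$ exactly in case (b), which one NP query decides.

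Table 1 now follows from Proposition 3.2 and Theorems 4.1, 5.1, 5.3 and 6.2. Hardness extends to larger $T$ and $k$ by adding periods without load and redundant constraints.

## 7. Conclusions

The $\Sigma_2^p$-completeness established in [1] survives the removal of the time structure, the tariff regulations and the wholesale costs. One price and a known mean suffice when the buyers' sizes are encoded in binary. For unary loads and a fixed horizon, second-level hardness appears exactly when there are at least two periods and two coupling constraints, assuming that the polynomial hierarchy does not collapse.

In the experiments of [1], dependent followers were slightly easier than independent ones. For fixed $T$ and binary loads, the worst-case order is the opposite: independent followers can be handled in polynomial time, whereas one coupling constraint gives $\Sigma_2^p$-completeness.

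Two questions remain open. The exponents of our algorithms grow with $T$, and we have not determined the best possible dependence. We have also not settled approximability for non-negative margins and fixed $k\ge2$.
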